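\documentclass[a4paper,twoside,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{{\bf Quadratically Many Local Maxima in the Extremal Trace Problem for the Coupled Graph Laplacian}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we count the local maxima of the trace problem for the coupled graph Laplacian of two datasets with $n$ objects, where the local maximum was recently asserted to be unique. For one latent coordinate, we construct almost identical datasets with at least $\lfloor (n-1)/2\rfloor^{2}+1$ strict local maxima, and we prove that there are never more than $\binom{n-1}{2}+1.$ This also determines, up to an asymptotic factor of two, the largest number of strict local maxima in the numerical radius problem. A quadratic lower bound holds in every latent dimension $m\leq n-2.$ More generally, we show that the support function of the problem can follow any prescribed pattern of $K$ peaks and valleys crossing each level at most $w$ times. For $m=1,$ the least number of objects required has the order $w+\sqrt{K}$ for every pattern, when $w$ is taken minimal.
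\end{abstract}
\begin{small}\textbf{Keywords:}
Manifold alignment; Graph Laplacian; Numerical radius; Local maxima; Matrix polynomial; Sturm sequence.
\end{small}

\section{Introduction}

Multi-omics experiments describe the same cells by several kinds of measurements, and each kind produces its own similarity graph. Spectral methods for a single graph reduce to an eigenvalue problem, in which every local extremum is global. When two graphs enter one nonlinear functional, this property may be lost. The embedding returned by an ascent method may then depend on the starting point as well as on the data.

In the papers \cite{ABC25,KABC26}, Kukushkin, Arbatskiy, Balandin and Churov combine two graph Laplacians as the real and imaginary parts of one operator $L.$ In \cite{KABC26}, they propose to detect hidden stratification by maximizing $|\mathrm{tr}\{X^{\ast}LX\}|$ over a Stiefel manifold. Lemma 2 of that paper asserts that the associated phase equation has exactly one solution, and the proof of Theorem 2 there concludes that the local maximum is unique. These assertions turn out to be false. Our purpose is to find the best statement that can replace them.

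For one latent coordinate, the problem is to compute the numerical radius of a matrix of order $N=n-1,$ where $n$ is the number of objects. It is well known that this problem may have several local maxima \cite{Mitchell}, and the level-set methods \cite{HeWatson,MengiOverton} are designed to escape from them. A normal matrix with $N$ distinct eigenvalues of equal modulus has $N$ maxima. By Anderson's theorem \cite[Lemma 6]{TamYang}, the numerical range has at most $N$ points of largest modulus unless it is a disk centered at the origin. We are not aware of an earlier example in which the number of strict local maxima grows faster than linearly.

An upper bound comes from algebraic geometry. The stationary points correspond to the normals from the origin to Kippenhahn's determinantal curve of degree $N$ \cite{Kippenhahn}, and the classical count gives $N^{2}$ complex normals. Piene, Riener and Shapiro \cite[Proposition 4.3]{PRS} show that all $N^{2}$ normals can be real for a suitable plane curve. This does not answer our question. The curves that occur here are the hyperbolic ones \cite{HeltonVinnikov,HeltonSpitkovsky}, whose ovals are nested, and only the innermost oval produces local maxima. That oval is convex, and the question is whether it alone can carry a positive proportion of all normals.

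In this paper, we prove that it can. Theorem \ref{T1} places the largest possible number of strict local maxima between $\lfloor N/2\rfloor^{2}+1$ and $\binom{N}{2}+1,$ and gives a quadratic lower bound in every latent dimension. The examples have heat kernel weights and are stable under small perturbations. Both datasets are arbitrarily close to the same regular simplex, so closeness of the two weight matrices alone cannot restore uniqueness. Theorem \ref{T2} describes the possible relative heights of the extrema. B\'ezout's theorem restricts the number of extrema and the number of points on each level, and we show that, up to constant factors, nothing else prevents a pattern from occurring.

The construction has three steps. We prescribe the leading principal minors of a symmetric matrix polynomial of degree four. We then scale its rows and columns so that the ratios of consecutive minors appear, one after another, in the extreme eigenvalue. Finally, we turn the polynomial into a coupled Laplacian of about twice its order. The first step is a quartic analogue of the classical passage from a Sturm sequence to a symmetric matrix (see \cite{Quarez}), and its use of the adjugate is in the spirit of Dixon \cite{Dixon}. The accumulation of oscillations on successively smaller scales follows the idea of Hilbert's construction of real curves by adding one conic at a time \cite{Hilbert}.

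\section{Preliminaries}

Let $n\geq3,$ $N:=n-1$ and $1\leq m\leq n-2.$ For a Hermitian matrix $C,$ we write $C>0$ if it is positive definite. We denote its largest eigenvalue by $\lambda_{\max}(C)$ and the sum of its $m$ largest eigenvalues by $\Sigma_{m}(C).$ The column of ones is denoted by $\mathbf{1}.$

We use the setting of \cite{KABC26}. A \emph{weight matrix} is a symmetric matrix $W\in\mathbb{C}^{n\times n}$ whose entries have positive real and imaginary parts. It is \emph{generated by the datasets} $\{\mathbf{x}^{(1)}_{j}\}_{1}^{n},$ $\{\mathbf{x}^{(2)}_{j}\}_{1}^{n}$ if
\begin{equation}\label{heat}
W_{sj}=e^{-\|\mathbf{x}^{(1)}_{s}-\mathbf{x}^{(1)}_{j}\|^{2}}+i\,e^{-\|\mathbf{x}^{(2)}_{s}-\mathbf{x}^{(2)}_{j}\|^{2}}.
\end{equation}
Let $D$ be the diagonal matrix of the row sums of $W.$ The coupled graph Laplacian is $L:=D-W.$ For angles $\zeta_{1},\dots,\zeta_{n}\in(0,\pi/2),$ let $T_{\zeta}$ be the diagonal matrix with the entries $\mathrm{Re}(e^{i\zeta_{j}}D_{jj}).$ We always assume $T_{\zeta}>0.$ Put
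$$
\mathfrak{M}^{n}_{m}:=\{X\in\mathbb{C}^{n\times m}:\ \mathbf{1}^{T}X=0,\ X^{\ast}T_{\zeta}X=I_{m}\},\qquad \psi(X):=\mathrm{tr}\{X^{\ast}LX\}.
$$
Since $\psi(XU)=\psi(X)$ for unitary $U,$ we identify matrices having the same column span. All maximum points are counted, and their strictness is understood, after this identification.

Choose a real matrix $V\in\mathbb{R}^{n\times N}$ with $\mathbf{1}^{T}V=0$ and $V^{T}T_{\zeta}V=I_{N}.$ The elements of $\mathfrak{M}^{n}_{m}$ are the matrices $VY$ with $Y^{\ast}Y=I_{m},$ and
\begin{equation}\label{red}
\psi=\mathrm{tr}\{Y^{\ast}ZY\},\qquad Z:=V^{T}LV=A+iB.
\end{equation}
The matrices $A,B$ are real, symmetric and positive definite, because $\mathrm{Re}L$ and $\mathrm{Im}L$ are Laplacians of connected graphs. Thus $\psi$ is a function of an $m$-dimensional subspace of $\mathbb{C}^{N}.$ The first formula in \eqref{red} defines such a function for every matrix $Z=A+iB$ with Hermitian $A,B,$ and Lemmas \ref{L1} and \ref{L2} are stated in this generality.

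Put $Z(\theta):=A\cos\theta+B\sin\theta.$ By Ky Fan's principle \cite{Fan} (compare Lemma 3 of \cite{KABC26}),
\begin{equation}\label{supp}
h(\theta):=\max_{E}\mathrm{Re}\{e^{-i\theta}\psi(E)\}=\Sigma_{m}(Z(\theta)).
\end{equation}
We call $h$ the \emph{support function} of the problem.

We call $Z$ \emph{regular} if $Z(\theta)$ has simple spectrum for every real $\theta.$ In this case, the ordered eigenvalues and their eigenprojections are analytic in $\theta$ \cite[Chapter II]{Kato}. The maximum in \eqref{supp} is then attained only at the span $E(\theta)$ of the eigenvectors corresponding to the $m$ largest eigenvalues.

Regular matrices form an open dense set, both among all complex matrices and among complex symmetric ones. Indeed, the real symmetric or Hermitian matrices with a multiple eigenvalue form an algebraic set of codimension at least two, by the von Neumann--Wigner count. Since $\theta$ adds one parameter, the irregular pairs $(A,B)$ form a semialgebraic set of positive codimension. This set is closed because the circle is compact.

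\begin{lemma}\label{L1}
Let $Z$ be regular.

{\rm (a)} If $\theta_{0}$ is a strict local maximum point of $h$ and $h(\theta_{0})>0,$ then $\mathrm{arg}\,\psi(E(\theta_{0}))=\theta_{0}$ and $E(\theta_{0})$ is a strict local maximum point of $|\psi|.$

{\rm (b)} If $m=1,$ then every local maximum point of $|\psi|$ at which $\psi\neq0$ has the form $E(\theta_{0}),$ where $\theta_{0}$ is a local maximum point of $h.$
\end{lemma}
\begin{proof}
(a) Put $z:=\psi(E(\theta_{0})).$ For $\theta$ near $\theta_{0},$ we have
$$
\mathrm{Re}\{e^{-i\theta}z\}\leq h(\theta)\leq h(\theta_{0})=\mathrm{Re}\{e^{-i\theta_{0}}z\}.
$$
Hence the derivative of the left-hand side vanishes at $\theta_{0},$ which gives $z=h(\theta_{0})e^{i\theta_{0}}.$ If $E\neq E(\theta_{0})$ is close to $E(\theta_{0}),$ then $\theta:=\mathrm{arg}\,\psi(E)$ is close to $\theta_{0},$ and $|\psi(E)|\leq h(\theta)\leq h(\theta_{0})=|z|.$ The first inequality is strict if $\theta=\theta_{0},$ and the second is strict otherwise.

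(b) Let a unit vector $\mathbf{y}$ be such a point, and put $\theta_{0}:=\mathrm{arg}\,\psi(\mathbf{y}).$ The Rayleigh quotient of $Z(\theta_{0})$ does not exceed $|\psi|$ and equals it at $\mathbf{y},$ so it has a local maximum at $\mathbf{y}.$ Local maxima of a Rayleigh quotient are global, hence $\mathbf{y}$ spans $E(\theta_{0}).$ By the continuity of $E(\theta),$ we get $h(\theta)\leq|\psi(E(\theta))|\leq|\psi(\mathbf{y})|=h(\theta_{0})$ for $\theta$ near $\theta_{0}.$
\end{proof}

\section{The local maxima of the extremal trace problem}

Consider the maximum problem of \cite{KABC26},
$$
\mathrm{PII})\qquad \max_{X\in\mathfrak{M}^{n}_{m}}\left|\mathrm{tr}\{X^{\ast}LX\}\right|.
$$
We begin with two restrictions on its support function. The first one underlies the level-set methods \cite{HeWatson,MengiOverton}, and the second one follows from the classical count of normals.

\begin{lemma}\label{L2}
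Let $m=1,$ let $Z$ be regular, and assume that $A$ and $B$ have no common eigenvalue. Then, on a period, $h$ takes each value at most $2N$ times and has at most $N^{2}-N+2$ critical points.
\end{lemma}
\begin{proof}
The trigonometric polynomial $\det(cI-Z(\theta))$ has degree at most $N,$ and it cannot vanish at both $0$ and $\pi/2.$ This proves the first claim.

The eigenvalues $\mu_{1}(\theta)<\dots<\mu_{N}(\theta)=h(\theta)$ of $Z(\theta)$ are analytic and $2\pi$-periodic. They are nonconstant, since $\mu_{j}(0)\neq\mu_{j}(\pi/2).$ Let $h$ have $r$ critical points. Then $\mu_{1}(\theta)=-h(\theta+\pi)$ also has $r$ of them, and every other eigenvalue has at least two. We obtain at least $2r+2(N-2)$ pairs $(\theta,\mu_{j}(\theta))$ with $\mu_{j}'(\theta)=0.$ They define at least $r+N-2$ distinct projective points $[\cos\theta:\sin\theta:\mu_{j}(\theta)].$

Consider the forms of degree $N$
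$$
\Phi(u,v,\lambda):=\det(\lambda I-uA-vB),\qquad \widetilde{\Phi}:=u\,\partial_{v}\Phi-v\,\partial_{u}\Phi.
$$
Near each of our points, $(\theta,\lambda)$ are local coordinates in the complex projective plane, $\partial_{\lambda}\Phi\neq0,$ and the curve $\Phi=0$ is the graph of the holomorphic continuation of $\mu_{j}.$ Differentiation along this graph gives $\widetilde{\Phi}=-\mu_{j}'\,\partial_{\lambda}\Phi.$ Therefore, our points are isolated common zeros of $\Phi$ and $\widetilde{\Phi}.$ By B\'ezout's theorem, applied after cancelling a possible common factor, there are at most $N^{2}$ such zeros. Thus $r+N-2\leq N^{2}.$
\end{proof}

\subsection{The bordering method}

A \emph{chain of length $k$} is a sequence of monic real polynomials $F_{0}=1,F_{1},\dots,F_{k}$ such that $\deg F_{j}=4j,$ all complex roots of each $F_{j}$ are simple, and
\begin{equation}\label{chain}
F_{j}(t)\leq0\ \Longrightarrow\ F_{j+1}(t)<0,\qquad t\in\mathbb{R},\quad 0\leq j<k.
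\end{equation}
At a real root $z$ of $F_{j},$ $1\leq j<k,$ this implies the Sturm condition
\begin{equation}\label{sturm}
F_{j-1}(z)>0>F_{j+1}(z).
\end{equation}
The positions of the nonreal roots are not restricted. This freedom will produce the oscillations.

\begin{lemma}\label{L3}
For every chain of length $k,$ there is a matrix polynomial
$$
P(t)=t^{4}I_{k}+t^{3}P_{3}+t^{2}P_{2}+tP_{1}+P_{0}
$$
with real symmetric coefficients whose leading principal minors are $F_{1},\dots,F_{k}.$
\end{lemma}
\begin{proof}
We start with the $1\times1$ matrix $F_{1}.$ Suppose that $P$ of order $j<k$ has been constructed, and let $z_{1},\dots,z_{4j}$ be the roots of $F_{j}=\det P.$ Since
$$
\mathrm{tr}\{P'(z_{l})\,\mathrm{adj}P(z_{l})\}=F_{j}'(z_{l})\neq0,
$$
the adjugate of the singular matrix $P(z_{l})$ is nonzero, and so it has rank one. It is also symmetric, hence
$$
\mathrm{adj}P(z_{l})=\mathbf{v}_{l}\mathbf{v}_{l}^{T},\qquad P(z_{l})\mathbf{v}_{l}=0,\qquad \mathbf{v}_{l}\in\mathbb{C}^{j}\setminus\{0\}.
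$$
Choose numbers $\gamma_{l}$ with $\gamma_{l}^{2}=-F_{j+1}(z_{l}).$ For a conjugate pair of nonreal roots, we take conjugate vectors $\mathbf{v}_{l}$ and conjugate numbers $\gamma_{l}.$ The last diagonal entry of $\mathrm{adj}P$ is $F_{j-1},$ so \eqref{sturm} shows that both $\mathbf{v}_{l}$ and $\gamma_{l}$ are real when $z_{l}$ is real.

The vectors $(\mathbf{v}_{l},z_{l}\mathbf{v}_{l},z_{l}^{2}\mathbf{v}_{l},z_{l}^{3}\mathbf{v}_{l})$ are eigenvectors of the block companion matrix of $P$ with the distinct eigenvalues $z_{l}.$ They form a basis of $\mathbb{C}^{4j}.$ Consequently, there is exactly one $\mathbb{C}^{j}$-valued polynomial $\mathbf{b}(t)$ of degree at most three such that
$$
\mathbf{v}_{l}^{T}\mathbf{b}(z_{l})=\gamma_{l},\qquad l=1,2,\dots,4j.
$$
This system is invariant under conjugation, so $\mathbf{b}$ has real coefficients. The real polynomial $F_{j+1}+\mathbf{b}^{T}(\mathrm{adj}P)\mathbf{b}$ vanishes at every $z_{l},$ and therefore equals $d\,F_{j}$ for a real polynomial $d.$ The second summand has degree at most $4(j-1)+6<4j+4,$ so $d$ is monic of degree four. Finally,
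$$
\det\begin{pmatrix}P&\mathbf{b}\\ \mathbf{b}^{T}&d\end{pmatrix}=d\,F_{j}-\mathbf{b}^{T}(\mathrm{adj}P)\mathbf{b}=F_{j+1},
$$
which completes the induction step.
\end{proof}

Given a chain, we say that a real point $t$ has the \emph{depth} $j$ if $F_{0}(t),\dots,F_{j-1}(t)>0$ and $F_{j}(t)<0.$ Its \emph{height} is then
$$
g(t):=-\frac{F_{j}(t)}{F_{j-1}(t)}>0.
$$
We write $t\succ t'$ if $t$ has a smaller depth than $t',$ or if the depths are equal and $g(t)>g(t').$

\begin{lemma}\label{L4}
Consider a chain of length $k$ and points $t_{1}<\dots<t_{K},$ each of which has a depth. There are real symmetric matrices $A_{0},B_{0}$ of order $2k$ such that the function
$$
f(t):=\lambda_{\max}(A_{0}+tB_{0})-t^{2}
$$
satisfies $f(t_{p})>f(t_{q})$ whenever $t_{p}\succ t_{q}.$
\end{lemma}
\begin{proof}
Take $P$ from Lemma \ref{L3}. For $\varepsilon>0,$ put $G:=\mathrm{diag}\{\varepsilon,\varepsilon^{2},\dots,\varepsilon^{k}\}$ and $Q(t):=GP(t)G.$ Let us show that, at a point $t$ of depth $j,$
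\begin{equation}\label{grade}
\lim_{\varepsilon\rightarrow0}\varepsilon^{-2j}\lambda_{\max}(-Q(t))=g(t).
\end{equation}
For $y>0,$ the inequality $\lambda_{\max}(-Q(t))<y\varepsilon^{2j}$ is equivalent to
\begin{equation}\label{pos}
P(t)+y\,\mathrm{diag}\{\varepsilon^{2(j-l)}\}_{l=1}^{k}>0.
\end{equation}
Consider the leading principal minor of order $s$ of this matrix as $\varepsilon\rightarrow0.$ For $s<j,$ it tends to $F_{s}(t)>0.$ For $s=j,$ it tends to
$$
F_{j}(t)+yF_{j-1}(t)=F_{j-1}(t)\,(y-g(t)).
$$
For $s>j,$ divide each row with an index $l>j$ by the positive number $y\varepsilon^{2(j-l)}.$ These rows tend to the rows of the identity matrix, so the resulting determinant has the same limit as for $s=j.$ By Sylvester's criterion, for small $\varepsilon,$ relation \eqref{pos} holds if $y>g(t)$ and fails if $y<g(t).$ This proves \eqref{grade}. We now fix $\varepsilon$ so small that
\begin{equation}\label{ord}
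t_{p}\succ t_{q}\ \Longrightarrow\ \lambda_{\max}(-Q(t_{p}))>\lambda_{\max}(-Q(t_{q})).
\end{equation}

Write $Q(t)=\sum_{s=0}^{4}t^{s}Q_{s},$ where $Q_{4}=G^{2}>0.$ For $\eta>0,$ consider the real symmetric pencil
$$
\Lambda(t,\lambda):=\begin{pmatrix}\lambda I+\eta(Q_{0}+tQ_{1})&tI\\ tI&I+\eta(Q_{2}+tQ_{3}+\lambda Q_{4})\end{pmatrix}=\lambda M-C_{0}-tC_{1}.
$$
Here $M=I\oplus\eta Q_{4}>0.$ Put $A_{0}:=M^{-1/2}C_{0}M^{-1/2}$ and $B_{0}:=M^{-1/2}C_{1}M^{-1/2}.$ Then $\Lambda(t,t^{2}+\eta y)>0$ if and only if $f(t)<\eta y.$

Fix real $t,y$ and let $\eta\rightarrow0.$ The lower right block of $\Lambda(t,t^{2}+\eta y)$ tends to $I,$ and its Schur complement equals
\begin{multline*}
(t^{2}+\eta y)I+\eta(Q_{0}+tQ_{1})-t^{2}\left\{I-\eta(Q_{2}+tQ_{3}+t^{2}Q_{4})\right\}+O(\eta^{2})\\
=\eta\left\{yI+Q(t)\right\}+O(\eta^{2}).
\end{multline*}
For small $\eta,$ it is positive definite if $y>\lambda_{\max}(-Q(t)),$ and it is not if $y<\lambda_{\max}(-Q(t)).$ Hence $f(t)/\eta\rightarrow\lambda_{\max}(-Q(t)).$ In view of \eqref{ord}, every sufficiently small $\eta$ gives the required matrices.
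\end{proof}

Fix $\omega\in(0,1).$ Let $W^{0}$ be the weight matrix with the diagonal entries $1+i$ and the other entries $(1+i)\omega.$ It is generated by two copies of one regular simplex.

\begin{lemma}\label{L5}
Under the assumptions of Lemma \ref{L4}, let $2k\leq\max\{n-m,m+1\}.$ Then every neighborhood of $W^{0}$ contains a weight matrix $W,$ generated by two datasets in $\mathbb{R}^{N},$ with the following properties. For suitable angles $\zeta_{j},$ we have $T_{\zeta}=I_{n}$ and the matrix $Z$ is regular. Moreover, there are points $0<\theta_{1}<\dots<\theta_{K}<\pi/2$ such that
\begin{equation}\label{hord}
t_{p}\succ t_{q}\ \Longrightarrow\ h(\theta_{p})>h(\theta_{q}).
\end{equation}
Regularity and \eqref{hord} persist under small perturbations of $W$ and $\zeta.$
\end{lemma}
\begin{proof}
We first find real symmetric matrices $A_{1},B_{1}$ of order $N$ and a constant $c$ such that
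\begin{equation}\label{pad}
\Sigma_{m}(A_{1}+t_{p}B_{1})=\lambda_{\max}(A_{0}+t_{p}B_{0})+c,\qquad p=1,2,\dots,K.
\end{equation}
If $2k\leq n-m,$ take
$$
A_{1}:=A_{0}\oplus RI_{m-1}\oplus(-R)I_{n-m-2k},\qquad B_{1}:=B_{0}\oplus0,
$$
where $R>\max_{p}\|A_{0}+t_{p}B_{0}\|.$ Otherwise $2k\leq m+1=n-m',$ where $m':=N-m.$ In this case, we perform the same construction for $m'$ and apply the linear map $C\mapsto m^{-1}(\mathrm{tr}\,C)I-C$ to both matrices. Relation \eqref{pad} follows from the identity $\Sigma_{m}(m^{-1}(\mathrm{tr}\,C)I-C)=\Sigma_{m'}(C).$

For $\delta>0,$ define the complex symmetric matrix and the angles
$$
Z:=(1+i)\,n\omega\,(I_{N}+2m\delta^{2}A_{1}+im\delta B_{1}),\qquad \theta_{p}:=\frac{\pi}{4}+2\delta t_{p}.
$$
Then
\begin{align*}
\frac{Z(\theta_{p})}{\sqrt{2}\,n\omega}&=(I+2m\delta^{2}A_{1})\cos(2\delta t_{p})+m\delta B_{1}\sin(2\delta t_{p})\\
&=(1-2\delta^{2}t_{p}^{2})I+2m\delta^{2}(A_{1}+t_{p}B_{1})+O(\delta^{4}).
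\end{align*}
Using \eqref{supp} and \eqref{pad}, we get
$$
h(\theta_{p})=\sqrt{2}\,n\omega m\left\{1+2\delta^{2}(f(t_{p})+c)+O(\delta^{4})\right\}.
$$
Thus, for small $\delta,$ the angles belong to $(0,\pi/2)$ and \eqref{hord} holds. An arbitrarily small complex symmetric perturbation makes $Z$ regular and preserves these finitely many strict inequalities.

It remains to obtain $Z$ from data. Take a real matrix $V\in\mathbb{R}^{n\times N}$ with $\mathbf{1}^{T}V=0,$ $V^{T}V=I_{N},$ and put
$$
L:=VZV^{T},\qquad W_{jj}:=1+i,\qquad W_{sj}:=-L_{sj},\ s\neq j.
$$
The matrix $L$ is symmetric and has zero row sums, so $L=D-W.$ Since $VV^{T}=I_{n}-n^{-1}\mathbf{1}\mathbf{1}^{T},$ the matrix $W$ tends to $W^{0}$ as $\delta$ and the perturbation tend to zero. In particular, it is a weight matrix when they are small.

Put $d_{sj}:=-\log\mathrm{Re}W_{sj}.$ The matrix $\{(d_{sn}+d_{jn}-d_{sj})/2\}_{s,j=1}^{N}$ is close to $\frac{1}{2}|\log\omega|(I_{N}+\mathbf{1}\mathbf{1}^{T})>0.$ Hence it is the Gram matrix of some vectors $\mathbf{x}^{(1)}_{1},\dots,\mathbf{x}^{(1)}_{N}\in\mathbb{R}^{N}.$ With $\mathbf{x}^{(1)}_{n}:=0,$ we have $\|\mathbf{x}^{(1)}_{s}-\mathbf{x}^{(1)}_{j}\|^{2}=d_{sj}$ for all $s,j.$ The same argument for $\mathrm{Im}W$ gives \eqref{heat}.

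As $\zeta_{j}$ runs from $0$ to $\pi/2,$ the number $\mathrm{Re}(e^{i\zeta_{j}}D_{jj})$ passes from $\mathrm{Re}D_{jj}>1$ to $-\mathrm{Im}D_{jj}<0.$ We can therefore arrange $T_{\zeta}=I_{n},$ and then the matrix \eqref{red} is $V^{T}LV=Z.$ For perturbed $W$ and $\zeta,$ we use the basis $V(V^{T}T_{\zeta}V)^{-1/2}.$ The corresponding matrix $Z$ depends continuously on $W$ and $\zeta,$ which proves the last claim.
\end{proof}

\begin{theorem}\label{T1}
{\rm (a)} Put $k:=\lfloor\frac{1}{2}\max\{n-m,m+1\}\rfloor.$ Every neighborhood of $W^{0}$ contains a weight matrix generated by two datasets for which the problem {\rm PII,} with $T_{\zeta}=I_{n},$ has at least
$$
k^{2}+1>\frac{(n-1)^{2}}{16}
$$
strict local maximum points. For $m=1,$ this number is $\lfloor(n-1)/2\rfloor^{2}+1.$ The estimate persists under small perturbations of $W$ and $\zeta.$

{\rm (b)} If $m=1,$ then for all $W$ and $\zeta$ the problem {\rm PII} has at most $\binom{n-1}{2}+1$ strict local maximum points. The same bound holds for the function $|\mathbf{y}^{\ast}Z\mathbf{y}|,$ $\|\mathbf{y}\|=1,$ with an arbitrary complex matrix $Z$ of order $n-1.$
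\end{theorem}
\begin{proof}
(a) For $0<\sigma<1/4,$ put
\begin{equation}\label{F}
F_{j}(t):=(t+j)\left(t-j^{2}-\frac{3}{4}\right)\prod_{s=(j-1)^{2}+1}^{j^{2}}\left\{(t-s)^{2}+\sigma^{2}\right\},\qquad j=1,2,\dots,k.
\end{equation}
The degree is $2+2(2j-1)=4j,$ the roots are simple, and $F_{j}\leq0$ exactly on $[-j,\,j^{2}+3/4].$ Thus \eqref{F} is a chain. The points of $(-1,7/4)$ have the depth $1.$ For $j\geq2,$ the points of $((j-1)^{2}+3/4,\,j^{2}+3/4)$ have the depth $j.$

Consider the $2k^{2}+3$ points
$$
-1+\sigma<\frac{1}{2}<1<\frac{3}{2}<2<\dots<k^{2}<k^{2}+\frac{1}{2}<k^{2}+\frac{3}{4}-\sigma.
$$
Call the $k^{2}+1$ half-integers \emph{high} and the remaining points \emph{low}. Their depths do not depend on $\sigma.$ Let $\sigma\rightarrow0.$ At each of these points of depth $j,$ the value of $F_{j-1}$ has a positive limit. The value of $F_{j}$ has a negative limit at a high point and tends to zero at a low point. We can therefore fix $\sigma$ so that every high point has a larger height than every low point. Each high point has the same depth as its left neighbor, and its depth does not exceed that of its right neighbor. Hence $t\succ t'$ for every high point $t$ and both of its neighbors $t'.$

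Apply Lemma \ref{L5}. The angles corresponding to the low points bound $k^{2}+1$ disjoint open intervals, and by \eqref{hord}, the function $h$ has a local maximum in each of them. These maxima are strict, since $h$ is analytic and nonconstant. Also $h>0$ on $(0,\pi/2),$ since $A,B>0.$ Lemma \ref{L1}(a) gives $k^{2}+1$ strict local maximum points of $|\psi|.$ They are distinct because the arguments of $\psi$ at them are distinct. Only regularity and \eqref{hord} were used, so the conclusion persists under small perturbations. Finally, $\max\{n-m,m+1\}\geq(n+1)/2$ gives $k\geq(n-1)/4.$

(b) Take any $r$ strict local maximum points of $|\psi|$ in the projective space. Surround them by disjoint closed balls such that, on the boundary of each ball, $|\psi|$ is smaller than at its center. Perturb $Z$ so that it satisfies the assumptions of Lemma \ref{L2} and these inequalities are preserved. The perturbed function has a positive local maximum inside each ball. By Lemma \ref{L1}(b), the perturbed support function has at least $r$ local maxima on a period. These are separated by local minima, so Lemma \ref{L2} gives $2r\leq N^{2}-N+2.$
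\end{proof}

In the examples of part (a), the subspace $VE(\theta),$ $0<\theta<\pi/2,$ is the column span of the matrix denoted by $E_{2}(\theta)$ in \cite{KABC26}. By Lemma \ref{L1}(a), the equation $\mathrm{arg}\,\psi\{E_{2}(\theta)\}=\theta$ has at least $k^{2}+1$ solutions, contrary to Lemma 2 of that paper. The step that fails there is the inequality $\rho_{2}''<0$ for the function $\rho_{2}=2h.$ For $m=1,$ Anderson's theorem shows that all but at most $n-1$ of our maxima are not global, since the values of $\psi$ lie in a quadrant.

\subsection{The prescribed oscillations}

A \emph{pattern} of length $K\geq2$ is a sequence $y=(y_{1},\dots,y_{K})$ of distinct real numbers. It is \emph{alternating} if the signs of $y_{p+1}-y_{p}$ alternate. Its \emph{width} is the maximum, over real $c,$ of the number of indices $p$ such that $c$ lies strictly between $y_{p}$ and $y_{p+1}.$ We say that $h$ \emph{contains} $y$ if there are points $0<\theta_{1}<\dots<\theta_{K}<\pi/2$ with $h(\theta_{p})>h(\theta_{q})$ whenever $y_{p}>y_{q}.$ Additional oscillations between these points are allowed.

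\begin{theorem}\label{T2}
Let $y$ be a pattern of length $K$ and width $w.$

{\rm (a)} If $\max\{n-m,m+1\}\geq w/2+2\sqrt{K}+4,$ then every neighborhood of $W^{0}$ contains a weight matrix generated by two datasets whose support function, with $T_{\zeta}=I_{n},$ contains $y.$

{\rm (b)} If $m=1,$ the pattern is alternating, and the support function for some $W$ and $\zeta$ contains $y,$ then $n-1\geq\max\{w/2,\sqrt{K-2}\}.$

In particular, for $m=1$ and every alternating pattern, the least possible $n$ has the order $w+\sqrt{K},$ with absolute constants.
\end{theorem}
\begin{proof}
(a) We may assume that all $y_{p}$ are positive. Put
$$
j_{0}:=\lfloor w/4\rfloor+1,\qquad k:=j_{0}+\lceil\sqrt{K}\,\rceil,
$$
so that $2k\leq w/2+2\sqrt{K}+4.$ By Lemma \ref{L5}, it suffices to construct a chain of length $k$ for which the points $t_{p}:=p$ satisfy $t_{p}\succ t_{q}$ whenever $y_{p}>y_{q}.$

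For $1\leq j\leq j_{0},$ put $F_{j}:=t^{4j}+1$ and $S_{j}:=\emptyset.$ Let $j=j_{0}+l,$ $1\leq l\leq\lceil\sqrt{K}\,\rceil.$ Denote by $S_{j}$ the set of indices of the $\min\{l^{2},K\}$ largest terms of $y,$ and put $J_{j}:=S_{j}\setminus S_{j-1}.$ Then $1\leq|J_{j}|\leq2l-1.$

Split $S_{j}$ into maximal runs $\{a,a+1,\dots,b\}$ of consecutive integers. We have $S_{j}=\{p:y_{p}>c\}$ for a number $c$ different from all terms, and each gap between two runs gives two crossings of $c.$ Hence the number of runs is at most $\lfloor w/2\rfloor+1\leq2j_{0}.$ Put
$$
R_{j}(t):=\prod_{\mathrm{runs}}(t-a+\beta_{j})(t-b-\beta_{j}),\qquad \beta_{j}:=\frac{j}{2k+1}<\frac{1}{2}.
$$
This polynomial has simple roots and is negative exactly on the intervals $(a-\beta_{j},b+\beta_{j}).$ In particular, it is negative on $S_{j}$ and positive at all other integers. Write $4j-\deg R_{j}=2e_{j}.$ Then $e_{j}\geq2l>|J_{j}|.$

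We define $F_{j}:=R_{j}U_{j}$ successively, where $U_{j}$ is monic of degree $2e_{j}$ and positive on $\mathbb{R}.$ Once $F_{j-1}$ has been defined, the numbers
$$
u_{p}:=-\frac{y_{p}F_{j-1}(p)}{R_{j}(p)},\qquad p\in J_{j},
$$
are positive. Take a monic polynomial $\Pi$ of degree $e_{j}$ whose set of roots is $J_{j}.$ Take also a real polynomial $\chi$ of degree less than $|J_{j}|$ with $\chi(p)=\sqrt{u_{p}}$ for $p\in J_{j}.$ Put
$$
U_{j}:=\Pi^{2}+\chi^{2}+\kappa,\qquad \kappa>0.
$$
For all but finitely many $\kappa,$ the roots of $U_{j}$ are simple. They are nonreal, so the roots of $F_{j}$ are simple as well. As $\kappa\rightarrow0,$ we have $-F_{j}(p)/F_{j-1}(p)\rightarrow y_{p}$ for $p\in J_{j}.$ Fix an admissible $\kappa$ so small that these ratios are ordered in the same way as the numbers $y_{p}.$

Condition \eqref{chain} holds because $S_{j}\subset S_{j+1}$ and $\beta_{j}<\beta_{j+1}.$ The points of $J_{j}$ have the depth $j,$ and their heights are ordered as the corresponding terms of $y.$ Terms with indices in $J_{j}$ exceed those with indices in $J_{j'}$ for $j'>j.$ Thus the chain has the required property.

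(b) A small perturbation of $Z$ satisfies the assumptions of Lemma \ref{L2} and preserves the inequalities between the numbers $h(\theta_{p}).$ The width depends only on the order of the terms, so $h$ takes some value at least $w$ times. Hence $w\leq2N.$

For $1<p<K,$ the interval $(\theta_{p-1},\theta_{p+1})$ contains a local maximum of $h$ if $y_{p}$ is a peak, and a local minimum if $y_{p}$ is a valley. The intervals corresponding to distinct peaks are disjoint, and so are those corresponding to distinct valleys. No point is both a local maximum and a local minimum, since $h$ is analytic and nonconstant. Therefore $K-2\leq N^{2}-N+2\leq N^{2}.$
\end{proof}

\section{Conclusions}

We have shown that the maximum problem for the coupled graph Laplacian can have quadratically many strict local maxima in every latent dimension $m\leq n-2,$ even when the two datasets almost coincide. For one latent coordinate this order is exact, and it is also the exact order for the numerical radius of a general matrix. Each alternating pattern appears in the support function as soon as $n$ exceeds, by a constant factor, the bounds imposed by B\'ezout's theorem.

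The heterogeneity indicator of \cite{KABC26} is defined through a global maximum point. Our examples show that neither the phase equation nor strict local maximality identifies such a point, so a global method in the variable $\theta$ is needed. The examples describe the worst case. The differences between their critical values are very small, and we make no claim about how often such behavior occurs in measured data.

Two questions remain open. For $m=1,$ the coefficient of $n^{2}$ is located only between $1/4$ and $1/2.$ For general $m,$ we have not proved a matching upper bound.

\begin{thebibliography}{99}

\bibitem{ABC25} M.\,S. Arbatskiy, M.\,V. Kukushkin, D.\,E. Balandin, A.\,V. Churov, Natural methods of unsupervised topological alignment, arXiv:2510.26631.

\bibitem{Dixon} A.\,C. Dixon, Note on the reduction of a ternary quantic to a symmetrical determinant, \emph{Proc. Cambridge Philos. Soc.} 11 (1902), 350--351.

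\bibitem{Fan} K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 652--655.

\bibitem{HeWatson} C. He, G.\,A. Watson, An algorithm for computing the numerical radius, \emph{IMA J. Numer. Anal.} 17 (1997), 329--342.

\bibitem{HeltonSpitkovsky} J.\,W. Helton, I.\,M. Spitkovsky, The possible shapes of numerical ranges, arXiv:1104.4587.

\bibitem{HeltonVinnikov} J.\,W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.

\bibitem{Hilbert} D. Hilbert, \"Uber die reellen Z\"uge algebraischer Curven, \emph{Math. Ann.} 38 (1891), 115--138.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, Berlin, 1980.

\bibitem{Kippenhahn} R. Kippenhahn, \"Uber den Wertevorrat einer Matrix, \emph{Math. Nachr.} 6 (1951), 193--228.

\bibitem{KABC26} M.\,V. Kukushkin, M.\,S. Arbatskiy, D.\,E. Balandin, A.\,V. Churov, Diagonal multi-omics integration of heterogeneous datasets, arXiv:2608.16968.

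\bibitem{MengiOverton} E. Mengi, M.\,L. Overton, Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix, \emph{IMA J. Numer. Anal.} 25 (2005), 648--669.

\bibitem{Mitchell} T. Mitchell, Convergence rate analysis and improved iterations for numerical radius computation, arXiv:2002.00080.

\bibitem{PRS} R. Piene, C. Riener, B. Shapiro, Return of the plane evolute, arXiv:2110.11691.

\bibitem{Quarez} R. Quarez, Sturm and Sylvester algorithms revisited via tridiagonal determinantal representations, arXiv:0811.2365.

\bibitem{TamYang} B.-S. Tam, S. Yang, On matrices whose numerical ranges have circular or weak circular symmetry, \emph{Linear Algebra Appl.} 302--303 (1999), 193--221.

\end{thebibliography}

\end{document}
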